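# Minimax Dynamic Regret for Distributed Online Nonconvex Optimization with One-Point Feedback and Unknown Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of players who face nonconvex losses on a convex set and observe one loss value each per round. Performance is measured by dynamic regret, the accumulated violation of first-order optimality for the current global loss. For this problem Hua, Liu, Hong, Johansson and Wang gave the bound $\mathcal O((1+\Theta_T^2+\omega_T^2)\sqrt T)$. Here $\Theta_T$ is $T$ times the largest one-step change of the losses, and $\omega_T$ is the path length of their minimizers. We give an algorithm with expected regret $\mathcal O(\sqrt{(d+\tau)T(1+V_T)})$, where $d$ is the dimension, $\tau$ is the time needed to exchange information across the network, and $V_T\le\Theta_T$ is the total variation of the losses. The algorithm knows neither $T$ nor $V_T$, and it can keep every query feasible. For $V_T$ at least of constant order, a matching lower bound shows that the joint dependence on $d,\tau,T,V_T$ is optimal, even with two queries per round.

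## I. Introduction

In distributed online optimization, players make repeated decisions while their losses keep changing. Each player learns only about its own loss and talks only to its neighbors, yet it is judged on the sum of all losses. Often no gradients are available and the environment moves on after each measurement, so a loss can be evaluated only once. This is *one-point bandit feedback*. For nonconvex losses, a realistic goal is to stay nearly stationary for the current loss.

Hua et al. [1] posed this problem over time-varying digraphs. With its default parameters, their main theorem gives sublinear regret when both $\Theta_T$ and $\omega_T$ are $o(T^{1/4})$. We show that $V_T=o(T)$ suffices, and we determine the optimal rate.

### A. Related Works

One-point gradient estimation entered online optimization with Flaxman et al. [2]. Zhang et al. [3], [4] reduced its variance by subtracting consecutive observations, a device called residual feedback. For a single unconstrained player, Roy et al. [5] bounded the sum of squared gradient norms by $\mathcal O(d(1+V_T))$ with two queries per round. Guan et al. [6] studied the same measure with one query, and proved lower bounds for gradient oracles.

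The closest recent result is that of Robert and Bianchin [7]. Their one-point direct search, for a single unconstrained player, yields $\mathcal O(\sqrt{dT(1+V_T)})$ for the sum of gradient norms when the probing radius is tuned to $T$ and $V_T$. They leave constraints and adaptive probing to future work.

For constrained nonconvex problems over networks, Lu and Wang [8] used gradients or two-point feedback. Their bound, as quoted in [1], is $\mathcal O((1+\Phi_T)\sqrt T+\Psi_T)$, where $\Phi_T$ is a function variation and $\Psi_T$ a gradient variation. Further distributed residual-feedback methods appear in [9] and, for convex losses, in [10]. Hallak [11] treats stationarity regret with gradient access under a gradient-variation budget. Function-variation budgets go back to [12]. For smooth convex losses and full information, Frank–Wolfe methods attain $\mathcal O(\sqrt{T(1+V_T)})$ [13], with an extra gradient-variation term in the distributed case [14].

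We borrow several ideas:

- the Frank–Wolfe descent argument for nonconvex functions [15], and its combination with gradient tracking [16];
- a running gradient estimate corrected by random measurements [17];
- Polyak's step size [18];
- tuning by observed performance [19].

Our lower bound combines independent epochs [12], a hidden random direction, which is standard in oracle complexity, and distant players [20].

### B. Main Contributions

1. **A better bound without tuning.** Theorem 1 gives $\mathcal O(\sqrt{(d+\tau)T(1+V_T)})$ under the assumptions of [1], for a regret at least as large as theirs. It removes $\omega_T$, replaces $\Theta_T$ by $V_T$, and lowers the factor $d^2$ reported in [1] to $\sqrt d$. Beyond [7], it handles constraints, networks and unknown variation.
2. **A matching lower bound.** Theorem 3 holds on every fixed strongly connected digraph and for all randomized algorithms.
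3. **The limit of adaptivity.** If the adversary sees the current query, the same rate is attainable when a variation budget is known (Theorem 2). It is not attainable without that knowledge when players are charged at their queries (Proposition 1).

**Table I. Bounds for smooth nonconvex losses.**

| Reference | Setting | Feedback | Summand of the regret | Order of the bound |
|---|---|---|---|---|
| [5] | Centralized, unconstrained | Two-point | Squared gradient norm | $d(1+V_T)$ |
| [7] | Centralized, unconstrained | One-point | Gradient norm | $\sqrt{dT(1+V_T)}$, $V_T$ known |
| [8] | Distributed, constrained | Gradient or two-point | Stationarity gap | $(1+\Phi_T)\sqrt T+\Psi_T$ |
| [1] | Distributed, constrained | One-point | Stationarity gap | $(1+\Theta_T^2+\omega_T^2)\sqrt T$ |
| Theorem 1 | Distributed, constrained | One-point | Stationarity gap | $\sqrt{(d+\tau)T(1+V_T)}$, $V_T$ unknown |
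| Theorem 3 | Distributed, constrained | One- or two-point | Stationarity gap | At least $\min\{T,\sqrt{(d+\tau)TV_T}\}$ |

### C. Outline

Section II states the problem, Section III the algorithm and Section IV the results. Section V concludes. The proofs are in the Appendix.

*Notations:* $\mathbb B^d$ is the closed Euclidean unit ball, $\mathcal P_S$ is the projection onto $S$, and $s_+=\max\{s,0\}$. The letter $C$ denotes absolute constants.

## II. Problem Formulation

### A. Graph Theory

In round $k$, the $n$ players communicate over a digraph $\mathcal G_k$ with nonnegative weight matrix $W_k$. Player $j$ can send to player $i$ exactly when $[W_k]_{ij}>0$.

**Assumption 1.** Each $W_k$ is doubly stochastic. Its diagonal entries and its positive entries are at least $\zeta\in(0,1)$. For some $U$ and every $m\ge0$, the union of $\mathcal G_{mU+1},\dots,\mathcal G_{(m+1)U}$ is strongly connected.

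**Lemma 1** ([21]). *For $k\ge s$, every entry of $W_k\cdots W_s$ is within $\Gamma\gamma^{k-s}$ of $1/n$, where $\Gamma=(1-\zeta/(4n^2))^{-2}$ and $\gamma=(1-\zeta/(4n^2))^{1/U}$.*

We use the network for two operations, each taking $\tau$ rounds. The first is *mixing*. It replaces the players' vectors $a_i$ by $\sum_jP_{ij}a_j$, where $P$ is doubly stochastic, may change from one use to the next, and satisfies
$$|nP_{ij}-1|\le 1/2.\tag{1}$$
Either of the following implementations may be used.

- *Averaging.* The players apply the weights $W_k$ in each round. By Lemma 1, $\tau=1+\lceil\log(2n\Gamma)/\log(1/\gamma)\rceil$ suffices. Our messages then contain $d+1$ numbers.
- *Relaying.* The players forward all labelled vectors, so that $P_{ij}=1/n$. Here $\tau$ is any bound on the time a message needs to reach everyone. On a fixed graph it is the diameter.

In both cases every player reaches every other within $\tau$ rounds, since $P_{ij}>0$. This permits the second operation, *agreement*. Each player forwards the lexicographically largest vector it has seen, and after $\tau$ rounds all hold the same one of the input vectors.

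### B. Distributed Online Nonconvex Optimization

In round $k$, player $i$ commits to a decision $x_{i,k}\in\Omega$ and a query point in a set $\mathcal X\supseteq\Omega$. It observes its loss $f_{i,k}$ at the query point and then sends one message to its out-neighbors. The global loss is $f_k=\sum_if_{i,k}$.

**Assumption 2.** The sets $\Omega\subseteq\mathcal X\subset\mathbb R^d$ are compact and convex. The set $\mathcal X$ has diameter at most $D$ and contains a ball $x_\circ+r\mathbb B^d$ with $r>0$.

**Assumption 3.** Each $f_{i,k}$ is differentiable on $\mathcal X$, with $\|\nabla f_{i,k}\|\le L_{0,i}$.

**Assumption 4.** Each $\nabla f_{i,k}$ is $L_{1,i}$-Lipschitz on $\mathcal X$.

Put
$$\kappa=D/r\ge2,\qquad A=\sum_i\left(L_{0,i}D+L_{1,i}D^2\right)>0.$$

One may always take $\mathcal X=\Omega$, working in the affine hull of $\Omega$ if necessary. Then nothing beyond the hypotheses of [1] is assumed, and all queries are feasible. If queries outside $\Omega$ are allowed, as the Gaussian queries of [1] require, one may take $\mathcal X$ to be a ball, and then $\kappa=2$.

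The adversary may use the whole past. It is *non-anticipating* if it fixes the losses of round $k$ before the players draw their random vectors for that round. The analysis in [1] needs this as well, for its estimator to be unbiased. The adversary is *reactive* if it may also see the current queries.

Rescaling $x$ changes neither $A$ nor $\kappa$, nor the variation and regret defined below. **Except in the lower bounds, we therefore take $D=1$.** In particular, $\|x-x_\circ\|\le1-r$ for all $x\in\mathcal X$.

### C. Function Variation

Define
$$v_{i,k}=\sup_{x\in\mathcal X}|f_{i,k+1}(x)-f_{i,k}(x)|,\qquad V_T=\sum_{k<T}\sum_iv_{i,k}.$$
For $\mathcal X=\Omega$, the quantity used in [1] is $\Theta_T=T\sum_i\max_{k\le T}v_{i,k}\ge V_T$. The following inequality of Landau–Kolmogorov type makes a separate gradient-variation budget unnecessary.

**Lemma 2.** *If $|f_{i,k}-f_{i,k'}|\le\delta$ on $\mathcal X$, then for all $x\in\mathcal X$ and $t\in(0,1]$,*
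$$\|\nabla f_{i,k}(x)-\nabla f_{i,k'}(x)\|\le\kappa\delta/t+2tL_{1,i}.$$

The proof is in Appendix A.

### D. Dynamic Regret

The stationarity gap and the dynamic regret of player $j$ are
$$\operatorname{gap}_k(x)=\max_{s\in\Omega}\langle\nabla f_k(x),x-s\rangle,\qquad \mathcal{DR}_{j,T}=\sum_{k=1}^T\operatorname{gap}_k(x_{j,k}).\tag{2}$$
On $\Omega$ the gap lies in $[0,A]$, and it vanishes exactly at stationary points.

Definition (2) is the one in [1]. The theorem there concerns an averaged version, with the maximum over $s$ outside the expectation, and its proof takes $s$ to be a minimizer of $f_k$. Both quantities are at most $\mathbb E\,\mathcal{DR}_{j,T}$, which is what we bound. We use no result of [1].

## III. OP-DOFW Algorithm

Our method is a one-point distributed online Frank–Wolfe algorithm (OP-DOFW). It works in blocks of $N=2(d+\tau)$ rounds, and block $b$ starts at round $k_b$. All players share a point $z_b$ and a number $\lambda_b$, which serves as both step size and probing scale. Player $i$ keeps an estimate $g_{i,b}$ of its own gradient and an estimate $y_{i,b}$ of the average gradient.

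**Algorithm 1 (one run of OP-DOFW).**

*Input:* a number of blocks $B$, an initial step $\lambda_1\in(0,1]$ and a gain $\beta\ge0$.

*Initialize:* a common $z_1\in\Omega$, and $g_{i,1}=y_{i,1}=0$.

For $b=1,\dots,B$, each player $i$ performs the following steps.

1. **Probe** ($2d$ rounds). Set $w_b=z_b+\lambda_b(x_\circ-z_b)$ and $\mu_b=\lambda_br/d$. For $l=1,\dots,d$, query $w_b$ in round $k=k_b+2l-2$. In round $k+1$, draw a fresh uniform $u_l\in\{-1,1\}^d$ and query $w_b+\mu_bu_l$. Record
$$\rho_l=\langle g_{i,b},u_l\rangle-\frac{f_{i,k+1}(w_b+\mu_bu_l)-f_{i,k}(w_b)}{\mu_b}.\tag{3}$$

2. **Correct.** Compute
$$F_{i,b}=\min\Big\{2L_{0,i},\ \frac1d\sum_l|\rho_l|\Big\},\qquad p=\frac1d\sum_l\operatorname{sgn}(\rho_l)u_l,$$
$$g_{i,b+1}=\mathcal P_{L_{0,i}\mathbb B^d}\Big[g_{i,b}-\frac{F_{i,b}\,p}{\max\{1,\|p\|^2\}}\Big].\tag{4}$$

3. **Mix** ($\tau$ rounds). Obtain $\sum_jP_{ij}F_{j,b}$ and
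$$y_{i,b+1}=\sum_jP_{ij}(y_{j,b}+g_{j,b+1}-g_{j,b}).$$

4. **Agree** ($\tau$ rounds) on one of the vectors $n\big(y_{i,b+1},\sum_jP_{ij}F_{j,b}\big)$. Call it $(h_b,\widehat F_b)$.

5. **Move.** Choose $s_b\in\arg\min_{s\in\Omega}\langle h_b,s\rangle$ by a common rule. Put $G_b=\langle h_b,z_b-s_b\rangle$ and
$$z_{b+1}=z_b+\lambda_b(s_b-z_b),\qquad \lambda_{b+1}=\lambda_b+\beta(G_b+\widehat F_b)/A.\tag{5}$$

During Steps 3 and 4 the players query $z_b$. We analyze two versions.

- The **self-tuned version** performs successive runs with $B=1,2,4,\dots$, using $\lambda_1=1/(2\sqrt B)$ and $\beta=1/(KB)$, where $K=10^6$. It uses the constants of Section II, but neither $T$ nor $V_T$.
- The **fixed-step version** performs one endless run with $\beta=0$ and $\lambda_1=\lambda$.

Lemma 5 shows that $\lambda_b\le1$. Every query is then of the form $(1-\lambda_b)z_b+\lambda_bx$ with $x\in\mathcal X$, so it lies in $\mathcal X$ and within $\lambda_b$ of $z_b$. The decision in block $b$ may be $z_b$. If $\mathcal X=\Omega$, it may instead be the query itself, so that exploration is charged to the regret. Our upper bounds cover both choices.

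*Remark 1.* Update (4) is a Polyak-type step on the mean absolute prediction residual. Absolute values make a jump of the loss enter linearly, which is why $V_T$ replaces $\Theta_T$. The sum $G_b+\widehat F_b$ is the estimated gap plus a measure of that estimate's error. Rule (5) thus raises the step in proportion to an observable proxy for the regret.

## IV. Performance Analysis via Dynamic Regret

### A. Properties of the Gradient Estimator

Fix a run. Let $\mathbb E_b$ denote expectation given the history up to and including the choice of the losses of round $k_b$. Define
$$\nu_{i,b}=\sum_{k=k_b}^{k_b+N-1}v_{i,k},\qquad \nu_b=\sum_i\nu_{i,b},\qquad F_b=\sum_iF_{i,b},$$
$$e_b=\sum_i\|g_{i,b}-\nabla f_{i,k_b}(z_b)\|,\qquad R_b=A\lambda_b+\kappa\nu_b/\lambda_b.$$

The first lemma says that the estimation error contracts by a constant factor in each block.

**Lemma 3.** *Let $\lambda_b\le1$ and $q=\sqrt{1-18^{-2}}$. Against a reactive adversary,*
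$$\mathbb E_bF_b\le e_b+3\,\mathbb E_bR_b,\qquad \mathbb E_be_{b+1}\le q\,e_b+13\,\mathbb E_bR_b.$$

The second says that a non-anticipating adversary cannot hide this error.

**Lemma 4.** *Let $\lambda_b\le1$. Against a non-anticipating adversary, for every fixed $t\in(0,1]$,*
$$e_b\le6\,\mathbb E_bF_b+2A(\lambda_b+t)+\kappa\,\mathbb E_b\nu_b/t.$$

Both are proved in Appendix B.

*Remark 2.* In Lemma 4 the variation is divided by a free parameter $t$, and not by $\lambda_b$. The bound therefore stays useful while $\lambda_b$ is still far too small. This is what permits self-tuning.

### B. Nonconvex Case

Let $\Delta_b=\|h_b-\nabla f_{k_b}(z_b)\|$, $\bar V=\mathbb E\sum_{b\le B}\nu_b$ and $\eta=10^{-4}$. In the fixed-step version, $B$ is any positive integer.

**Lemma 5.** *In both versions, on every sample path,*
$$0\le G_b\le3A,\qquad \tfrac12F_b\le\widehat F_b\le\tfrac32F_b\le3A,\qquad \lambda_b\le\lambda_{b+1}\le\min\{1,(1+\eta)\lambda_b\}.$$
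*Moreover, for the weights $\pi_b=1$ and for the weights $\pi_b=\lambda_b$,*
$$\sum_{b\le B}\pi_b\Delta_b\le\sum_{b\le B}\pi_b(e_b+3F_b).\tag{6}$$

**Lemma 6.** *In both versions, against a reactive adversary,*
$$\mathbb E\sum_{b\le B}\lambda_b(G_b+\widehat F_b+\Delta_b)\le10^5\Big(A+\kappa\bar V+A\,\mathbb E\sum_{b\le B}\lambda_b^2\Big).$$

These are proved in Appendix C. They lead to the main result.

**Theorem 1.** *Let Assumptions 1–4 hold and let the adversary be non-anticipating. For every $T\ge1$ and every player $j$, the self-tuned version satisfies*
$$\mathbb E\,\mathcal{DR}_{j,T}\le C\sqrt{(d+\tau)\,T\,A\,(A+\kappa\,\mathbb EV_T)}.\tag{7}$$

**Theorem 2.** *Let Assumptions 1–4 hold and let the adversary be reactive. For every $\lambda\in(0,1]$, $T\ge1$ and $j$, the fixed-step version satisfies*
$$\mathbb E\,\mathcal{DR}_{j,T}\le C\Big(\lambda AT+\frac{(d+\tau)(A+\kappa\,\mathbb EV_T)}{\lambda}\Big).$$
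*If $T$ and a bound $V\ge\mathbb EV_T$ are known, then $\lambda=\min\{1,\sqrt{N(A+\kappa V)/(AT)}\}$ gives (7) with $V$ in place of $\mathbb EV_T$.*

Both theorems are proved in Appendix D.

*Remark 3.* Theorem 1 of [1] has free exponents $0<a_2\le a_1<1$, and its bound contains the terms
$$T^{a_1}(1+\omega_T^2),\qquad T^{1-a_2},\qquad T^{2a_2-a_1}\Theta_T^2.$$
Take their geometric means with weights $(\frac12,\frac12,0)$ and $(\frac14,\frac12,\frac14)$. Even with exponents chosen in hindsight, that bound is at least of order
$$\sqrt{T(1+\omega_T)(1+\omega_T+\Theta_T)}.$$
Hence (7) is never of larger order, and it can be much smaller. One abrupt change of the loss gives $\Theta_T\asymp T$ with $V_T=\mathcal O(1)$. Two wells of nearly equal depth that alternate as the deeper one give $\omega_T\asymp T$ with $V_T=\mathcal O(1)$. In both cases the bound of [1] is trivial, whereas (7) is $\mathcal O(\sqrt T)$.

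### C. Lower Bounds

**Theorem 3.** *Let $\Omega=\mathcal X=\mathbb B^d$, and fix a strongly connected digraph of diameter $\tau$. Consider any randomized algorithm with unrestricted messages and $Q\ge1$ queries per player per round. For all $T\ge1$ and $V>0$ there are a player $j$ and a deterministic sequence of convex losses, satisfying Assumptions 3 and 4 with $A=9$ and having $V_T\le V$, such that*
$$\mathbb E\,\mathcal{DR}_{j,T}\ge\frac1{36}\min\Big\{T,\sqrt{(d/Q+\tau)\,TV}\Big\}.$$

Multiply the losses by $A/9$ and compare with Theorem 1, implemented by relaying. For $V\ge A$, the minimax regret on the ball, with one or two queries per round, is therefore
$$\min\big\{AT,\ \sqrt{(d+\tau)\,TAV}\big\}$$
up to absolute constants.

The restriction on the adversary in Theorem 1 cannot be dropped.

**Proposition 1.** *Let $n=d=1$, $\Omega=\mathcal X=[-1,1]$, $L_{0,1}=2$ and $L_{1,1}=1$, and let decisions equal queries. Suppose an algorithm has expected regret $R$ over $T$ rounds on the constant loss $x^2/2$. Then some reactive adversary with $\mathbb EV_T\le2R$ forces expected regret at least $T-2R$. If the algorithm is deterministic, these losses can be fixed in advance.*

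A guarantee of the form (7) would give $R=\mathcal O(\sqrt T)$ and then $T=\mathcal O(T^{3/4})$. So in this setting (7) is impossible against reactive adversaries, and it is impossible for deterministic algorithms. Both lower bounds are proved in Appendix E.

### D. Convex Case

For convex $f_k$ we have $f_k(x)-\min_\Omega f_k\le\operatorname{gap}_k(x)$. This gives the following.

**Corollary 1.** *Under the hypotheses of Theorem 1, if every $f_k$ is convex, then $\mathbb E\sum_{k\le T}[f_k(x_{j,k})-\min_\Omega f_k]$ is at most the right side of (7).*

One-point feedback thus attains the order in $T$ and $V_T$ of the full-information bounds in [13], [14], without a gradient-variation term. Unlike the convex theorem of [1], the corollary assumes smoothness.

## V. Conclusion

One loss value per round suffices for the minimax dynamic regret $\sqrt{(d+\tau)TV_T}$, and the variation need not be known.

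We do not claim optimality in $\kappa$, in the range $V_T\ll A$, or in $n$ when all players have equal constants. The lower bound concerns the expectation of (2), not the smaller averaged quantity in [1]. Our absolute constants are large and have not been optimized, and we report no experiments.

## Appendix

### A. Proof of Lemma 2

Write $L=L_{1,i}$. The function $\phi=f_{i,k}-f_{i,k'}$ has a $2L$-Lipschitz gradient. Let $w=x+t(x_\circ-x)$. For every unit vector $\theta$, the points $w\pm tr\theta$ lie in $\mathcal X$, and
$$2\delta\ge\phi(w+tr\theta)-\phi(w-tr\theta)\ge2tr\langle\nabla\phi(w),\theta\rangle-2Lt^2r^2.$$
Hence $\|\nabla\phi(w)\|\le\kappa\delta/t+Ltr$. Adding $\|\nabla\phi(x)-\nabla\phi(w)\|\le2Lt(1-r)$ proves the claim. ∎

### B. Proofs of Lemmas 3 and 4

Fix $i$ and $b$, and omit these indices. Thus $f_k,v_k,\nu,F,L_0,L_1$ refer to player $i$ in this appendix. Put
$$g^*=\nabla f_{k_b}(z),\qquad a=\|g-g^*\|\le2L_0.$$

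We use two facts. First, for a uniform sign vector $u$ and any $x\in\mathbb R^d$,
$$\mathbb E|\langle x,u\rangle|\le\|x\|,\qquad \mathbb E\min\{|\langle x,u\rangle|,\|x\|\}\ge\|x\|/3.\tag{8}$$
Indeed, for $\|x\|=1$ the variable $X=\langle x,u\rangle$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$, and $\min\{|X|,1\}\ge\frac23X^2-\frac19X^4$.

Second, $\|w-z\|\le(1-r)\lambda$. So for every round $k$ of the block and every $t\in(0,1]$, Lemma 2 gives
$$\|\nabla f_k(w)-g^*\|\le\kappa\nu/t+2tL_1+(1-r)\lambda L_1.\tag{9}$$

**Proof of Lemma 3.**

*Step 1: the measurement error.* Write $\rho_l=\langle g-g^*,u_l\rangle+\xi_l$, and put
$$H=\frac1d\sum_l|\langle g-g^*,u_l\rangle|,\qquad \Xi=\frac1d\sum_l|\xi_l|.$$
In (3), replace $f_{k+1}$ by $f_k$ and expand $f_k$ at $w$. Since $\|u_l\|^2=d$ and $\mu=\lambda r/d$,
$$|\xi_l|\le\frac{\kappa d\,v_k}{\lambda}+\frac{L_1\lambda r}2+|\langle\nabla f_k(w)-g^*,u_l\rangle|.$$
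Even a reactive adversary fixes $f_k$ before $u_l$ is drawn in round $k+1$. Therefore (8), and (9) with $t=\lambda$, give
$$\mathbb E_b\Xi\le2\kappa\,\mathbb E_b\nu/\lambda+3\lambda L_1.\tag{10}$$
Summed over the players, the right side is at most $3\mathbb E_bR_b$. Since $F\le H+\Xi$ and $\mathbb E_bH\le a$, the first claim follows.

*Step 2: a pathwise inequality.* Let
$$\alpha=1/\max\{1,\|p\|^2\},\qquad a'=\|g_{i,b+1}-g^*\|,\qquad \bar H=\min\{H,a\}.$$
We have $\langle p,g-g^*\rangle=\frac1d\sum_l\operatorname{sgn}(\rho_l)(\rho_l-\xi_l)\ge F-\Xi$. The projection in (4) is nonexpansive and fixes $g^*$, and $\alpha\|p\|^2\le1$. Hence
$$a'^2\le a^2-2\alpha F(F-\Xi)+\alpha F^2=a^2-\alpha(F-\Xi)^2+\alpha\Xi^2.$$
So the planar vector $(a',\sqrt\alpha(F-\Xi)_+)$ has length at most $a+\Xi$.

Next, $F\ge\min\{a,H-\Xi\}\ge\bar H-\Xi$, which gives $\bar H\le(F-\Xi)_++2\Xi$. Thus $(a',\sqrt\alpha\bar H)$ has length at most $a+3\Xi$. Its inner product with the unit vector $(q,1/18)$ yields
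$$q\,a'+\sqrt\alpha\,\bar H/18\le a+3\Xi.\tag{11}$$

*Step 3: expected progress.* Let $m_l$ be the conditional mean of $\operatorname{sgn}(\rho_l)u_l$ given the history just before $u_l$ is drawn. By (8), $\langle m_l,\theta\rangle\le1$ for every unit vector $\theta$, so $\|m_l\|\le1$. The vector $p-\frac1d\sum_lm_l$ is an average of $d$ martingale differences, each with second moment at most $d$. Its second moment is therefore at most $1$, and
$$\mathbb E_b\,\alpha^{-1/2}=\mathbb E_b\max\{1,\|p\|\}\le2.$$
By (8) and the concavity of $\min\{\cdot,a\}$, we have $\mathbb E_b\bar H\ge a/3$. The Cauchy–Schwarz inequality now gives
$$a^2/9\le\mathbb E_b[\sqrt\alpha\bar H]\;\mathbb E_b[\bar H/\sqrt\alpha]\le2a\,\mathbb E_b[\sqrt\alpha\bar H].$$
Hence $\mathbb E_b[\sqrt\alpha\bar H]\ge a/18$, and (11) yields
$$\mathbb E_ba'\le qa+(3/q)\,\mathbb E_b\Xi.$$

*Step 4: the moving target.* By Lemma 2 and $\|z_{b+1}-z_b\|\le\lambda$,
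$$\|\nabla f_{k_{b+1}}(z_{b+1})-g^*\|\le\kappa\nu/\lambda+3\lambda L_1.$$
Sum over the players, and use (10) and $9/q+3\le13$. ∎

**Proof of Lemma 4.** Condition on the history just before $u_l$ is drawn. For a non-anticipating adversary this history includes $f_{k+1}$. It therefore fixes
$$g'=g-\nabla f_{k+1}(w),\qquad c=[f_{k+1}(w)-f_k(w)]/\mu.$$
With $X=\langle g',u_l\rangle$, expanding $f_{k+1}$ at $w$ gives $|\rho_l-(X-c)|\le L_1\lambda r/2$.

The function $\psi(s)=\min\{|s|,2L_0\}$ is even, subadditive and $1$-Lipschitz. Since $\|g'\|\le2L_0$,
$$\psi(X-c)+\psi(-X-c)\ge\psi(2X)\ge\min\{|X|,\|g'\|\}.$$
The variable $X$ is symmetric. By (8), whatever the value of $c$, the conditional mean of $\psi(\rho_l)$ is at least $\|g'\|/6-L_1\lambda r/2$.

By (9), $\|g'\|\ge a-\kappa\nu/t-2tL_1-(1-r)\lambda L_1$. Also $F\ge\frac1d\sum_l\psi(\rho_l)$. Together these give
$$a\le6\,\mathbb E_bF+(1+2r)\lambda L_1+2tL_1+\kappa\,\mathbb E_b\nu/t.$$
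Use $r\le1/2$ and sum over the players. ∎

### C. Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** From Step 2 of the algorithm,
$$\|g_{i,b}\|\le L_{0,i},\qquad \|g_{i,b+1}-g_{i,b}\|\le F_{i,b},\qquad F_b\le2A.$$
The bounds on $\widehat F_b$ follow from (1).

Let $\bar g_b=\frac1n\sum_ig_{i,b}$ and $\delta_b=n\max_i\|y_{i,b}-\bar g_b\|$. Double stochasticity gives $\sum_iy_{i,b}=n\bar g_b$ by induction, and hence
$$n(y_{i,b+1}-\bar g_{b+1})=\sum_j(nP_{ij}-1)(y_{j,b}-\bar g_b+g_{j,b+1}-g_{j,b}).$$
By (1),
$$\delta_{b+1}\le(\delta_b+F_b)/2,\qquad\delta_1=0.\tag{12}$$
Thus $\delta_b\le2A$, so $\|h_b\|\le3A$ and $0\le G_b\le3A$.

In the self-tuned version, each increment of $\lambda_b$ is therefore at most $6/(KB)\le\eta\lambda_1$, and $\lambda_{B+1}\le\frac12+\frac6K\le1$. In the fixed-step version $\lambda_b$ is constant.

Multiply (12) by $\pi_b$, use $\pi_b\le(1+\eta)\pi_{b-1}$, and sum. This gives
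$$\sum_b\pi_b\delta_{b+1}\le(1-\eta)^{-1}\sum_b\pi_bF_b\le2\sum_b\pi_bF_b.$$
Since $\Delta_b\le\delta_{b+1}+F_b+e_b$, inequality (6) follows. ∎

**Proof of Lemma 6.** Write $S[X]=\mathbb E\sum_{b\le B}\lambda_bX_b$ and
$$J=A+S[R]=A+\kappa\bar V+A\,\mathbb E\sum_{b\le B}\lambda_b^2.$$
The step $\lambda_b$ is known at the start of block $b$, and $\lambda_{b+1}\le(1+\eta)\lambda_b$. Since $\lambda_1e_1\le A$, Lemma 3 gives
$$S[e]\le A+(1+\eta)\big(q\,S[e]+13\,S[R]\big).$$
Here $S[e]$ is finite because $e_b\le2A$. Also $q\le1-1/648$, so $1-(1+\eta)q\ge1/700$. Hence $S[e]\le9800J$. Lemmas 3 and 5 then give
$$S[F]\le10^4J,\qquad S[\widehat F]\le1.5\cdot10^4J,\qquad S[\Delta]\le4\cdot10^4J.$$

By smoothness of the global loss,
$$\lambda_bG_b\le f_{k_b}(z_b)-f_{k_b}(z_{b+1})+\lambda_b\Delta_b+A\lambda_b^2/2.$$
The differences of function values sum to
$$f_{k_1}(z_1)-f_{k_B}(z_{B+1})+\sum_{b=2}^B\big[f_{k_b}(z_b)-f_{k_{b-1}}(z_b)\big]\le A+2\sum_b\nu_b.$$
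Since $\kappa\ge2$, we get $S[G]\le J+S[\Delta]$. The bounds on $S[G]$, $S[\widehat F]$ and $S[\Delta]$ add up to at most $10^5J$. ∎

### D. Proofs of Theorems 1 and 2

We may assume $\mathbb EV_T<\infty$. Freeze the losses after round $T$. This adds no variation and does not affect the first $T$ rounds. Gaps are nonnegative, so we may complete the last block or run.

The function $\operatorname{gap}_k$ is $A$-Lipschitz on $\Omega$, and $\operatorname{gap}_{k_b}(z_b)\le G_b+\Delta_b$. Lemma 2 compares the gradient in any round of block $b$ with that in round $k_b$. Hence, for every $t\in(0,1]$, the regret $\mathcal R$ of any player over $B$ blocks satisfies
$$\mathcal R\le N\sum_{b\le B}\big(G_b+\Delta_b+A\lambda_b+2At+\kappa\nu_b/t\big).\tag{13}$$

**Proof of Theorem 1.** Consider one run. Put
$$\Lambda=\lambda_{B+1},\qquad\lambda_*=\sqrt{(A+\kappa\bar V)/(AB)}.$$

*The step does not grow too much.* By (5) and Lemma 5,
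$$\lambda_{b+1}^2-\lambda_b^2\le\frac{3\lambda_b(G_b+\widehat F_b)}{KAB}.$$
Sum over $b$, and apply Lemma 6 with $\lambda_b\le\Lambda$ and $K=10^6$:
$$\mathbb E\Lambda^2\le\frac1{4B}+0.3\big(\lambda_*^2+\mathbb E\Lambda^2\big).$$
Since $1/B\le\lambda_*^2$, it follows that $\mathbb E\Lambda^2\le\lambda_*^2$, and so $\mathbb E\Lambda\le\lambda_*$.

*The final step controls the regret.* If $\lambda_*>1$, then trivially $\mathcal R\le NAB\le NAB\lambda_*$. Otherwise take $t=\lambda_*$, so that $\kappa\bar V/t\le AB\lambda_*$. By (6) with $\pi_b=1$ and Lemma 4,
$$\mathbb E\sum_b(G_b+\Delta_b)\le\mathbb E\sum_b(G_b+9F_b)+5AB\lambda_*.$$
By Lemma 5 and (5),
$$\sum_b(G_b+9F_b)\le18\sum_b(G_b+\widehat F_b)=18KAB(\Lambda-\lambda_1).$$
Substitute into (13). In both cases we obtain
$$\mathbb E\mathcal R\le(18K+9)NAB\lambda_*\le(18K+9)N\sqrt{BA(A+\kappa\,\mathbb EV_T)}.$$

*Summing over runs.* If $T\le N$, then (7) follows from $\mathcal{DR}_{j,T}\le AT$. Otherwise the last run begun by round $T$ has $B=2^m$ with $N(2^m-1)<T$, so $2^m\le2T/N$. The values of $\sqrt B$ over all runs then sum to at most $5\sqrt{T/N}$. Since $N=2(d+\tau)$, this proves (7). ∎

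**Proof of Theorem 2.** Take $B=\lceil T/N\rceil$ and $t=\lambda$ in (13). Lemma 6, divided by $\lambda$, gives
$$\mathbb E\mathcal R\le CN\big(AB\lambda+(A+\kappa\,\mathbb EV_T)/\lambda\big).$$
The first claim follows from $NB\le T+N$ and $\lambda\le1/\lambda$. The second follows by substitution when $\lambda<1$, and from $\mathcal{DR}_{j,T}\le AT$ when $\lambda=1$. ∎

### E. Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Choose players $i_0$ and $j$ such that the distance from $i_0$ to $j$ is $\tau$. Every player other than $i_0$ has zero loss. Put
$$M=\max\{\tau,\lfloor d/(2Q)\rfloor,1\},\qquad\epsilon=\min\{1/2,\sqrt{MV/T}\}.$$
Split time into epochs of $M$ rounds. For each epoch, draw an independent uniform unit vector $u$ and give player $i_0$ the loss
$$f^u(x)=\tfrac12\|x\|^2+\tfrac12\epsilon^2\sin(\langle u,x\rangle/\epsilon).$$
Its Hessian has eigenvalues in $[\frac12,\frac32]$, and its gradient has norm at most $\frac32$ on $\mathbb B^d$. With $D=2$ this gives $A=9$. There are at most $T/M$ switches, each of size at most $\epsilon^2$, so $V_T\le V$.

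*The gap.* We have
$$\nabla f^u(x)=x+\theta u,\qquad\theta=\tfrac\epsilon2\cos(\langle u,x\rangle/\epsilon),$$
and $\operatorname{gap}(x)=\langle\nabla f^u(x),x\rangle+\|\nabla f^u(x)\|$. Let $\hat x=x/\|x\|$, or a fixed unit vector if $x=0$, and let $\sigma=(-\langle u,\hat x\rangle)_+$.

If $\|x\|\ge\epsilon$, the first term of the gap is nonnegative and the second is at least $\epsilon/2$. If $\|x\|<\epsilon$, then $\theta\ge\epsilon/4$ and
$$\operatorname{gap}(x)\ge\tfrac12\|x+\theta u\|\ge\tfrac12\theta\sqrt{1-\sigma^2}.$$
In both cases,
$$\operatorname{gap}(x)\ge\tfrac\epsilon8(1-\sigma^2).\tag{14}$$

*What player $j$ can know.* Fix an epoch. Condition on the earlier epochs and on all the randomness of the algorithm. We claim that $\mathbb E\sigma^2\le1/2$ for each decision $x$ of player $j$ in this epoch.

If $M=\max\{\tau,1\}$, no observation from the epoch can influence player $j$ before its last decision in the epoch. Then $x$ is independent of $u$, and $\mathbb E\sigma^2=1/(2d)$.

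Otherwise $QM\le d/2$, and at most $Q(M-1)$ queries of $i_0$ in the epoch precede $x$. For each such query $x'$, reveal $\langle u,x'\rangle$ to all players. This determines $f^u(x')$.

Apply Gram–Schmidt to these queries followed by $\hat x$, adding an arbitrary new orthonormal vector whenever a point is already in the span. This gives orthonormal vectors $o_1,\dots,o_m$, with $m\le d/2$, whose span contains $\hat x$. Each $o_l$ is a function of $\langle u,o_1\rangle,\dots,\langle u,o_{l-1}\rangle$.

By induction, given these inner products, the remaining component of $u$ is uniform on a sphere in the orthogonal complement of $o_1,\dots,o_{l-1}$. Hence $(\langle u,o_l\rangle)_{l\le m}$ has the law of the first $m$ coordinates of $u$. Therefore
$$\mathbb E\sigma^2\le\sum_{l\le m}\mathbb E\langle u,o_l\rangle^2=m/d\le1/2.$$

*Conclusion.* By (14), the expected regret is at least $\epsilon T/16$. Some realization of the vectors $u$ achieves at least this average. Finally, $M\ge\max\{\tau,d/(4Q)\}\ge(d/Q+\tau)/5$ and $16\sqrt5<36$. ∎

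**Proof of Proposition 1.** Let $x_k$ be the decisions on the loss $x^2/2$. The gap of this loss is $x^2+|x|$, so $\mathbb E\sum_k|x_k|\le R$.

Let the adversary answer the query $x_k$ with the loss
$$\tilde f_k(x)=x^2/2+x-x_k.$$
Since $\tilde f_k(x_k)=x_k^2/2$, the algorithm sees the same values and makes the same decisions. The variation is $\sum_{k<T}|x_{k+1}-x_k|$, whose mean is at most $2R$. Taking $s=-1$ in (2), the gap in round $k$ is at least $(x_k+1)^2\ge1-2|x_k|$. Summing proves the bound. For a deterministic algorithm, the points $x_k$ can be computed in advance. ∎
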